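# Tight Time Lower Bounds under ETH for Two-Way Graph Clustering and $\ell_p$ Column Subset Selection on Edge Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing NCut or RatioCut over connected clusters is a column subset selection (CSS) problem on a matrix of graph edges, with error measured in the Frobenius norm. We determine how fast near-optimal solutions with two clusters can be computed. Measuring the error in the entrywise $\ell_p$ norm gives a family of criteria that runs from minimum cut ($p=1$) to NCut and RatioCut ($p=2$). Beyond $p=2$, the optima of CSS and of unrestricted clustering can differ by a polynomial factor.

For each rational $1<p<2$ and $n$ nodes, a factor $1+\epsilon$ is achievable in time $n^{O(\epsilon^{-\gamma})}$ times a polynomial in the input length, where
$$\gamma=\frac{p-1}{4-2p}.$$
Under the Exponential Time Hypothesis (ETH), no smaller constant can replace $\gamma$. For the isoperimetric constant of rational dimension $d>1$, the corresponding exponent is exactly $d-1$.

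At $p=2$, under randomized ETH, for every $\delta>0$ there is a $c$ such that a factor $1+1/\log^c n$ is not achievable in time $\exp(n^{1-\delta})$. At that accuracy, exhaustive search is nearly optimal for NCut and RatioCut.

## Introduction

### The Graph Clustering Problem

Let $G$ be a connected undirected graph on $n$ nodes, with rational edge weights $w_{uv}\ge0$ and rational node weights $\pi_u>0$. For node sets, let $w(Z,Z')$ be the total weight of edges between $Z$ and $Z'$. The volume of $Z$ is $V(Z)=\sum_{u\in Z}\pi_u$, and its cut is $C(Z)=w(Z,\bar Z)$.

Fix a rational $p\ge1$ and set $\alpha=p-1$. A partition $\mathcal A=\{A_1,\ldots,A_k\}$ into nonempty clusters has the value
$$\mathsf{Cut}_p(\mathcal A)=\sum_{i=1}^k\frac{C(A_i)}{V(A_i)^{\alpha}}.\tag{1}$$
Up to a factor of $1/2$, the case $p=2$ is RatioCut when $\pi_u=1$, and NCut when $\pi_u$ is the weighted degree of $u$. For two clusters we also consider
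$$\mathsf{Iso}_p(Z)=\frac{C(Z)}{\min\{V(Z),V(\bar Z)\}^{\alpha}}.\tag{2}$$
For $1<p<2$, its minimum is the isoperimetric constant of dimension $d=1/(2-p)$ (Chung and Yau 1995).

### The $\ell_p$ Column Subset Selection Problem

Let $X_J$ consist of the columns of $X$ indexed by $J$. With $\|\cdot\|_p$ the entrywise norm, define
$$\mathsf{Err}_p(X,X_J)=\min_B\|X-X_JB\|_p^p.\tag{3}$$
The task is to minimize (3) over sets $J$ of a given size. For general matrices, see Chierichetti et al. (2017) and Dan et al. (2019). Hardness in the Frobenius norm is studied by Çivril (2014) and Shitov (2021).

Wan et al. (2024) identified the case $p=2$ on edge matrices with graph clustering. They deduced that CSS with two nonzeros per column is NP-hard. They also obtained a clustering algorithm that trades accuracy for speed.

Our main result is a limit on every such trade-off, already for two clusters.

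1. For $1<p<2$, under ETH, time $n^{O(\epsilon^{-\gamma'})}$ with $\gamma'<\gamma$ does not suffice for a factor $1+\epsilon$. We give an algorithm that attains $\gamma$. For $\mathsf{Iso}_p$ both statements hold with $2\gamma=d-1$ in place of $\gamma$.
2. For $p=2$, under randomized ETH, inverse polylogarithmic accuracy requires almost exponential time.

The exponent has a simple source. About $N$ nodes, each of relative volume $N^{-1/\alpha}$, can share the optimal cut without any of them forming a better cluster. Their total volume is $\rho\approx N^{1-1/\alpha}$. Moving them changes the balance of an even split by about $\rho$. This changes (2) by a fraction $\rho$ and the smooth criterion (1) by a fraction $\rho^2$. We encode a satisfiability instance of size almost $N$ in these nodes.

The closest lower bounds concern uniform sparsest cut, which is two-way RatioCut. Ambühl, Mastrolilli, and Svensson (2011), building on Khot (2006), exclude an approximation scheme unless SAT has randomized subexponential algorithms. A recent preprint proves NP-hardness of every constant factor (OpenAI 2026). Its reduction is stated to have polynomial size, which under ETH gives a bound $\exp(n^c)$ for some $c>0$. Our gap is smaller, but our reduction loses almost nothing in the exponent, and this is what determines $\gamma$.

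The closest algorithm is that of Arora, Ge, and Sinop (2013). It approximates sparsest cut within $1+\epsilon$ when sets of size $n/r$ expand by a factor of order $\sqrt{\log n\log r}$ more than the optimum. It routes a flow that expands on small sets, finds a rough cut, and repairs it as in Andersen and Lang (2008). We follow this outline. Reaching $\gamma$ requires a new repair step, whose loss is the square of the error of the rough cut.

Throughout, constants may depend on $p$. Irrational values of the criteria are evaluated to a relative precision well below $\epsilon$.

## Equivalence for $\ell_p$ Errors

Let $P=\mathsf{diag}(\pi)$, and let $e_u$ be the $u$th unit vector. The edge matrix $E$ has one column
$$w_{uv}^{1/p}\,P^{-\alpha/p}(e_v-e_u)$$
for each edge $uv$. For $p=2$ this is the matrix of Wan et al. (2024), and part (a) below is their identity. Column selections produce only connected clusters, which is why part (b) is needed.

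**Theorem 1.**

(a) If the subgraph with edge set $J$ has components $\mathcal A$, then $\mathsf{Err}_p(E,E_J)=\mathsf{Cut}_p(\mathcal A)$.

(b) For $1<p\le2$, any two-way partition can be turned in polynomial time into one with connected clusters and no larger $\mathsf{Cut}_p$. Hence two-way clustering and selecting $n-2$ columns of $E$ have the same optimum, and approximate solutions transfer in both directions.

(c) For $p>2$, these two optima can differ by a factor $\Omega(n^{p-2})$.

**Proof:** (a) The selected columns span the vectors $P^{-\alpha/p}z$ in which $z$ sums to zero on every cluster. So the error of column $uv$ is the minimum of $w_{uv}\sum_i|r_i|^p/\pi_i^{\alpha}$ over vectors $r$ with the same cluster sums as $e_v-e_u$. By Hölder's inequality,
$$\sum_{i\in A}\frac{|r_i|^p}{\pi_i^\alpha}\ \ge\ \frac{|\sum_{i\in A}r_i|^p}{V(A)^\alpha},$$
with equality when $r$ is proportional to $\pi$ on $A$. An internal edge therefore costs $0$. An edge between $A$ and $A'$ costs $w_{uv}(V(A)^{-\alpha}+V(A')^{-\alpha})$. Summing gives (1).

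(b) Let $V$ be the total volume. The value of $\{Z,\bar Z\}$ is $C(Z)/\psi(V(Z))$, where
$$\psi(x)=\big(x^{-\alpha}+(V-x)^{-\alpha}\big)^{-1},\qquad\psi(0)=\psi(V)=0.\tag{4}$$
The function $(x^{-\alpha}+y^{-\alpha})^{-1/\alpha}$ is concave, and $\alpha\le1$. Hence $\psi$ is concave, and therefore subadditive.

The cuts of the components of $Z$ add up to $C(Z)$. Thus some component $Z_1$ is at least as good as $Z$. Likewise some component $Z_2$ of $\bar Z_1$ is at least as good as $Z_1$. Every other component of $\bar Z_1$ is adjacent to $Z_1$, so $\bar Z_2$ is connected. Spanning trees of $Z_2$ and $\bar Z_2$ give the $n-2$ columns.

Conversely, the span of any $n-2$ columns lies in the span of a spanning forest with two components. Passing to that forest cannot increase (3).

(c) Take a star with unit weights. Every partition into two connected clusters isolates a leaf and has value at least $1$. A balanced partition has value $O(n^{2-p})$. □

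## Near-Optimal Clustering for $p<2$

**Theorem 2.** Fix a rational $1<p<2$, and let $k=2$ and $0<\epsilon\le1$. A deterministic algorithm approximates $\mathsf{Cut}_p$ within $1+\epsilon$ in time $n^{O(\epsilon^{-\gamma})}$ times a polynomial in the input length. The same holds for selecting $n-2$ columns of $E$. For $\mathsf{Iso}_p$ it holds with $2\gamma$ in place of $\gamma$.

Let $S$ be an optimal cluster with $s=V(S)\le V/2$. By trying polynomially many powers of two, we may rescale the weights so that $1\le s<2$ and $1\le C(S)<2$. Wrong scales only produce extra candidates, or are discarded.

Let $\psi$ be (4) for $\mathsf{Cut}_p$, and $\min\{x,V-x\}^\alpha$ for $\mathsf{Iso}_p$. In both cases $\psi$ is concave and lies between $\frac12\min\{x,V-x\}^\alpha$ and $\min\{x,V-x\}^\alpha$. So the optimum $\lambda$ lies in $[1/2,4]$.

Put $\Psi=\lambda\psi$. Then $C(Z)\ge\Psi(V(Z))$ for every $Z$, with equality for $S$. In particular,
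$$C(Z)\ge V(Z)^\alpha/4\quad\text{if }V(Z)\le1.\tag{5}$$
Concavity and $s,V-s\ge1$ give
$$\Psi(x)\ge C(S)-2|x-s|\quad\text{for }0\le x\le V.\tag{6}$$
Let $Y$ be $S$ or $\bar S$, and let $Z\subseteq Y$. Moving $Z$ to the other side changes the cut by $w(Z,Y\setminus Z)-w(Z,\bar Y)$. By (6) this is at least $-2V(Z)$. Hence
$$C(Z)\le2w(Z,Y\setminus Z)+2V(Z).\tag{7}$$

The first lemma uses the duality between flows and metrics (Leighton and Rao 1999), together with a Vitali covering.

**Lemma 1.** For rational $0<\delta\le1$, one can compute in polynomial time a row-stochastic matrix $K$ with $K_{uv}\le\pi_v/\delta$ such that, for every $Z$,
$$\sum_{u\in Z,\,v\notin Z}\pi_uK_{uv}\le c_1\delta^{1-\alpha}C(Z).$$
Here $c_1\ge1$ is a constant.

**Proof:** By linear programming, choose $K$ and a routing of the demands $\pi_uK_{uv}$ that minimize the congestion with respect to the capacities $w$. It suffices to bound this congestion by $c_1\delta^{1-\alpha}$.

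By duality, the congestion is the maximum of $\min_K\sum_{u,v}\pi_uK_{uv}\,\mathrm{dist}(u,v)$ over edge lengths $l\ge0$ with $\sum_e w_el_e=1$. Fix such lengths. Let $r_\delta(u)$ be the least radius at which the closed ball around $u$ has volume at least $\delta$. Taking row $u$ of $K$ proportional to $\pi$ on this ball bounds the minimum by
$$R(\delta)=\sum_u\pi_ur_\delta(u).$$

Let $B=20^{1/(1-\alpha)}$ and write $r=r_\delta$. Call $u$ *flat* if $r(u)>10\,r_{\delta/B}(u)$. The other nodes contribute at most $10R(\delta/B)$.

Scan the flat nodes in decreasing order of $r$. Make $u$ a center unless $\mathrm{dist}(u,x)<r(x)$ for an earlier center $x$. The open ball of radius $r(x)$ around $x$ has volume less than $\delta$. So the flat nodes contribute at most $\delta\sum_xr(x)$, with the sum over centers.

The functions $\phi_x(u)=\max\{0,\,r(x)/2-\mathrm{dist}(x,u)\}$ are 1-Lipschitz and have disjoint supports. Each edge meets at most two supports, so
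$$\sum_x\sum_{uv}w_{uv}|\phi_x(u)-\phi_x(v)|\le2.$$
The inner sum is the integral of the cuts of the balls around $x$, over radii up to $r(x)/2$. For radii in $[r(x)/10,\,r(x)/2)$ these balls have volume in $[\delta/B,\delta)$. By (5), the inner sum is at least $r(x)(\delta/B)^\alpha/10$. It follows that
$$R(\delta)\le10R(\delta/B)+20B^\alpha\delta^{1-\alpha}.$$
Since $R$ vanishes for small arguments, iteration gives $R(\delta)\le40B^\alpha\delta^{1-\alpha}$. □

The next proof is an energy-decrement argument in the style of Frieze and Kannan (1999), applied at successive scales.

**Lemma 2.** For $0<\eta\le1/4$, one can list $n^{O(\eta^{-2\gamma})}$ sets, in that time up to a polynomial factor, such that one listed set $A$ satisfies
$$V\big(Z\cap(A\triangle S)\big)\le\eta\,C(Z)\quad\text{whenever }Z\subseteq S\text{ or }Z\subseteq\bar S.\tag{8}$$
In particular, $V(A\triangle S)\le4\eta$.

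**Proof:** Put $\delta_j=2^{-j}$ and $\eta_j=4c_1\delta_j^{1-\alpha}$. Start with $A_0=\emptyset$, so that $V(A_0\triangle S)\le4\eta_0$.

Suppose $V(A_{j-1}\triangle S)\le4\eta_{j-1}$. Let $K$ be the matrix of Lemma 1 for $\delta_j$, and set $a=1_{A_{j-1}}$. While some $u$ has $|(K(1_S-a))_u|>1/4$, update
$$a_v\leftarrow a_v\pm\frac{\delta_jK_{uv}}{4\pi_v}\quad\text{for all }v,$$
using the sign of $(K(1_S-a))_u$. Since $\sum_vK_{uv}^2/\pi_v\le1/\delta_j$, each update reduces $\sum_v\pi_v(1_S-a)_v^2$ by at least $\delta_j/8-\delta_j/16$. There are thus at most $64\eta_{j-1}/\delta_j=O(\delta_j^{-\alpha})$ updates.

Now set $A_j=\{u:(Ka)_u>1/2\}$. If $u\in A_j\triangle S$, then row $u$ of $K$ puts mass at least $1/4$ on the side of the optimal cut that does not contain $u$. Lemma 1 gives (8) for $A_j$ and $\eta_j$. Taking $Z=S$ and $Z=\bar S$ gives $V(A_j\triangle S)\le4\eta_j$.

Stop when $\eta_j\le\eta$. The total number of updates is $O(\eta^{-\alpha/(1-\alpha)})=O(\eta^{-2\gamma})$. The set $S$ is used only to choose a node and a sign at each update and to end each scale. We enumerate all these choices. □

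For $\mathsf{Cut}_p$, the set $A$ is repaired by a linear program. Its variables are $f\in[0,1]^n$ and two antisymmetric edge flows $y,y'$. Define:

- $b_u=\pi_u/(4\eta)$ and $b'_u=-\pi_u$ for $u\notin A$;
- $b_u=-\pi_u$ and $b'_u=\pi_u/(4\eta)$ for $u\in A$.

For a given slope $\hat\ell$, the program is
$$
\begin{aligned}
\text{minimize }\ &\sum_{u<v}w_{uv}|f_u-f_v|-\hat\ell\sum_u\pi_uf_u\\
\text{subject to }\ &\textstyle\sum_u\pi_u|f_u-1_A(u)|\le4\eta,\\
&|y_{uv}|\le w_{uv}\min\{f_u,f_v\},\qquad\textstyle\sum_vy_{uv}\ge b_uf_u,\\
&|y'_{uv}|\le w_{uv}\min\{1-f_u,1-f_v\},\qquad\textstyle\sum_vy'_{uv}\ge b'_u(1-f_u).
\end{aligned}\tag{9}
$$
The flows prevent $f$ from hiding a distant cut among its level sets with small probability.

---

**Algorithm 1: Two-way clustering for $1<p<2$**

**Input:** a connected graph $G$ and an accuracy $\epsilon$.

**Output:** two connected clusters, and $n-2$ columns of $E$.

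1. Choose a rational $\eta$ that is a small constant multiple of $\sqrt\epsilon$.
2. For each rescaling, list the sets $A$ of Lemma 2.
3. For each $A$ and each multiple $\hat\ell$ of $\eta$ in $[0,2]$, solve (9). Record the nontrivial level sets $S_\theta=\{u:f_u>\theta\}$.
4. Apply Theorem 1(b) to the best recorded set.

---

**Proof of Theorem 2:** Let $A$ satisfy (8).

*The criterion $\mathsf{Iso}_p$.* Minimize $C(Z)+4V(Z\triangle A)$ by one minimum cut computation. Let $Z$ be a minimizer and put $D=V(Z\triangle S)$. Comparison with $S$ gives $C(Z)\le C(S)+32\eta-4D$. By (6),
$$C(Z)\ge\Psi(V(Z))\ge C(S)-2D.$$
Hence $D\le16\eta$ and $C(Z)/\Psi(V(Z))=1+O(\eta)$. Take $\eta=\Theta(\epsilon)$.

*Feasibility of (9).* Combining (7) and (8), every $Z\subseteq S$ satisfies
$$\sum_{u\in Z}b_u=\frac{V(Z\setminus A)}{4\eta}-V(Z\cap A)\le w(Z,S\setminus Z).$$
By the max-flow min-cut theorem, there is a flow $y$ inside $S$ with net outflow at least $b_u$ at every $u\in S$. The same argument inside $\bar S$ gives $y'$. Thus $f=1_S$ is feasible.

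*Linearization.* Let $\ell=\Psi'(s)\in[0,2]$ and $\omega(z)=\min\{z,z^2\}$. For a constant $c_2$ and all $x\in[0,V]$,
$$0\le C(S)+\ell(x-s)-\Psi(x)\le c_2\,\omega(|x-s|).\tag{10}$$
The left inequality is concavity. For $|x-s|\le1/2$, the right one holds because $\Psi''$ is bounded there. For other $x$ it follows from $\Psi\ge0$.

Take $|\hat\ell-\ell|\le\eta$, and let $f$ be optimal for (9). Define
$$\Gamma(\theta)=C(S_\theta)-\Psi(V(S_\theta))\ge0,\qquad D(\theta)=V(S_\theta\triangle A),\qquad\Delta(\theta)=|V(S_\theta)-s|.$$
Integrals without limits are over $\theta\in(0,1)$. We have $\int D\le4\eta$ and $\Delta\le D+4\eta$.

The objective of (9) equals $\int\big(C(S_\theta)-\hat\ell\,V(S_\theta)\big)$. Comparing $f$ with $1_S$ and using (10) gives
$$\int\Gamma\le8\eta^2+c_2\int\omega(\Delta).\tag{11}$$

*The level sets stay close to $A$.* Put $Q=\Gamma+3D$. By (10), $C(S_\tau)+D(\tau)\le4+Q(\tau)$.

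Sum the outflow constraints for $y$ over $\{u:f_u\le\tau\}$. The flow leaving this set is at most $\tau C(S_\tau)$. Its nodes in $A$ absorb at most $\tau D(\tau)$. Hence
$$\sum_{u\notin A,\ f_u\le\tau}\pi_uf_u\le4\eta\,\tau\,(4+Q(\tau)).$$
Divide by $\tau^2$ and integrate over $\tau\in[\theta,1]$. A node $u\notin A$ contributes $\pi_u(\min\{f_u/\theta,1\}-f_u)$ on the left. Therefore
$$V(S_\theta\setminus A)\le4\eta+16\eta\ln\frac1\theta+4\eta\int_\theta^1\frac{Q(\tau)}{\tau}\,d\tau.$$
The same argument with $y'$ and $1-f$ gives
$$V(A\setminus S_\theta)\le4\eta+16\eta\ln\frac1{1-\theta}+4\eta\int_0^\theta\frac{Q(\tau)}{1-\tau}\,d\tau.$$

So $\Delta\le\Delta_1+\Delta_2$, where $\Delta_1=12\eta+16\eta\ln\frac1{\theta(1-\theta)}$ and $\Delta_2$ is the sum of the two integral terms. We have $\int\Delta_1^2=O(\eta^2)$. Exchanging the order of integration gives
$$\int\Delta_2=8\eta\int Q\le8\eta\int\Gamma+96\eta^2.$$
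Since $\omega(\Delta_1+\Delta_2)\le4\Delta_1^2+2\Delta_2$, inequality (11) becomes
$$\int\Gamma\le O(\eta^2)+16c_2\eta\int\Gamma.$$
For small $\eta$ this gives $\int\Gamma=O(\eta^2)$.

By Markov's inequality, some $\theta$ has both $\Gamma(\theta)=O(\eta^2)$ and $D(\theta)\le12\eta$. For this $\theta$, (6) gives $\Psi(V(S_\theta))\ge1/2$. The value of $S_\theta$ is then
$$\lambda\Big(1+\frac{\Gamma(\theta)}{\Psi(V(S_\theta))}\Big)=\lambda\,(1+O(\eta^2)).$$
With $\eta=\Theta(\sqrt\epsilon)$, Lemma 2 gives the stated running time. □

## Hardness of Near-Optimal Clustering and Column Selection

We use ETH in its sparse form: 3SAT with $\nu$ clauses has no $2^{o(\nu)}$-time algorithm (Impagliazzo, Paturi, and Zane 2001). Randomized ETH says the same of bounded-error algorithms.

**Theorem 3.** Fix a rational $1<p\le2$ and let $k=2$. The following hold both for unit node weights and for degree weights, with polynomially bounded integer edge weights.

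(a) Minimizing $\mathsf{Cut}_p$ or $\mathsf{Iso}_p$ has no fully polynomial approximation scheme unless P = NP.

(b) Let $p<2$ and $0<\gamma'<\gamma$. Under ETH, no algorithm approximates $\mathsf{Cut}_p$ within $1+\epsilon$ in time $n^{O(\epsilon^{-\gamma'})}$. The same holds for $\mathsf{Iso}_p$ with $0<\gamma'<2\gamma$.

(c) Let $p=2$ and $0<\delta<1$. Under randomized ETH, there is a constant $c$ such that no algorithm approximates either criterion within $1+1/\log^cn$ in time $\exp(n^{1-\delta})$.

By Theorem 1, the statements about $\mathsf{Cut}_p$ also hold for selecting $n-2$ columns of $E$. With unit node weights, each integer edge weight can be replaced by repeated columns. The hard matrices then have entries in $\{0,\pm1\}$ and two nonzeros per column.

We start from the quasilinear PCP theorem (Dinur 2007), followed by the usual linear-size gadget reduction to Max-Cut (Papadimitriou and Yannakakis 1991). Together they give a constant $0<g\le1$ and a polynomial-time reduction with the following properties. A formula with $\nu$ clauses is mapped to a rational $\kappa\in[0,1]$ and a loopless multigraph $G_0$ on at most $M=\nu\,\mathrm{polylog}\,\nu$ nodes.

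- If the formula is satisfiable, some cut leaves at most a fraction $\kappa$ of the edges uncut.
- Otherwise, every cut leaves at least a fraction $\kappa+g$ uncut.

We encode the cut so that each node label can be read by pairwise independent queries. Decoding polynomials along random curves is standard (Gemmell and Sudan 1992). Mixing queries also underlie the bisection and sparsest cut reductions of Holmerin and Khot (2004), Khot (2006), and OpenAI (2026). Our reduction needs no test of the encoding.

For a list $\mathcal T$ of $t$-tuples from a set $\Omega$ and for $U\subseteq\Omega$, let $j_T$ count the entries of $T$ that lie in $U$, with multiplicity. For even $t$, define
$$F(U)=\mathop{\mathbb E}_{T\in\mathcal T}\ \sum_{r=0,2,\ldots,t}\big(t-|j_T-r|\big)\ \in[0,t^2].$$

**Lemma 3.** Fix $\delta>0$. For large $M$, one can construct in polynomial time:

- a set $\Omega$ whose size $N$ is a power of two with $M\le N\le M^{1+\delta}$;
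- an even $t\le\mathrm{polylog}\,M$ and a list $\mathcal T$ of $t$-tuples;
- a number $\beta\in[0,t^2]$.

With $x=|U|/N$, they satisfy the following.

(i) If the formula is satisfiable, some $U$ has $x=1/2$ and $F(U)\le\beta$.

(ii) Otherwise, every $U$ has $F(U)\ge\beta+g/4-t^2(x-1/2)^2/2$.

A randomized construction achieves the same with $|\mathcal T|\le N\,\mathrm{polylog}\,M$, with probability $1-o(1)$.

**Proof:** Set $h=\lceil(\log M)^{2/\delta}\rceil$ and $m=\lceil\log M/\log h\rceil$. Let $q$ be the least power of two with $q\ge2mh$, and put $\Omega=\mathbb F_q^{m+1}$. Then
$$M\le N\le Mh^2(4m)^{m+1}=M^{1+\delta/2+o(1)}.$$

Fix $I\subseteq\mathbb F_q$ of size $h$. Assign distinct points $z_i\in I^m$ to the nodes of $G_0$. A *curve for node $i$* is the tuple
$$\big((z_i,0)+\tau a+\tau^2a'\big)_{\tau\in\mathbb F_q\setminus\{0\}},\qquad a,a'\in\Omega.$$
For uniform $a,a'$, its entries are uniform and pairwise independent. This is because the vectors $(\tau,\tau^2)$ are pairwise linearly independent.

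For each edge of $G_0$, put in $\mathcal T$ every concatenation of a curve for one endpoint with a curve for the other. Thus $t=2(q-1)$, the list has polynomial size, and the entries of a random $T$ are uniform and pairwise independent.

For integers $0\le j\le t$, summing arithmetic progressions gives
$$\sum_{r=0,2,\ldots,t}|j-r|=\frac{j^2+(t-j)^2}{4}+\frac t2+\frac12\,[j\text{ is odd}].$$
Pairwise independence gives $\mathbb E(j_T-t/2)^2=t/4+(t^2-t)(x-1/2)^2$. Hence
$$F(U)=F_0-\frac{t^2-t}{2}\Big(x-\frac12\Big)^2+\frac12\Pr_T[j_T\text{ is even}],\tag{12}$$
where $F_0=3(t^2+t)/8-1/2$. Put $\beta=F_0+\kappa/2+g/16$.

(i) Let $\chi_i\in\{0,1\}$ be the labels of a good cut. Let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace, and choose $\lambda_0$ with $\mathrm{Tr}\,\lambda_0=1$. Interpolate a polynomial $\varphi$, of degree less than $h$ in each variable, with $\varphi(z_i)=\lambda_0\chi_i$. Set
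$$U=\{(z,z_0)\in\Omega:\ \mathrm{Tr}(\varphi(z)+z_0)=1\}.$$
This set has $x=1/2$.

Along a curve, $\varphi(z)+z_0$ is a polynomial in $\tau$ of degree at most $2m(h-1)<q-1$. Its values over $\mathbb F_q$ therefore sum to zero. So the number of entries of any curve for node $i$ that lie in $U$ has parity $\chi_i$. It follows that $j_T$ is even exactly when the edge of $T$ is uncut. Now (12) gives $F(U)\le\beta-g/16$.

(ii) Given any $U$, choose an independent random curve for each node. Label the node by the parity of the number of entries in $U$. The expected fraction of uncut edges is $\Pr[j_T\text{ is even}]$, so this probability is at least $\kappa+g$. By (12), the inequality in (ii) holds with more than $g/16$ to spare.

Finally, sample $\lceil256Nt^4/g^2\rceil$ tuples independently from $\mathcal T$. By Hoeffding's inequality, a given $F(U)$ changes by more than $g/16$ with probability at most $2e^{-2N}$. A union bound over the $2^N$ sets proves the last claim. □

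**Proof of Theorem 3:** Put $\sigma=2$ for $\mathsf{Cut}_p$ and $\sigma=1$ for $\mathsf{Iso}_p$. We first allow general node weights, with total volume $1$.

*The graph.* The nodes are two hubs $s_0,s_1$, the $N$ points of $\Omega$, and an auxiliary node $(T,r)$ for each $T\in\mathcal T$ and each even $r\in[0,t]$. Let $R$ be the number of auxiliary nodes. The node weights are as follows.

- Each point has weight $\mu$, the largest power of $1/2$ with $\mu^\alpha\le1/(10N)$. Put
$$\rho=N\mu=\Theta(N^{1-1/\alpha})\le\tfrac1{10},\qquad\zeta=\alpha\rho^\sigma/t^2.$$
- Each auxiliary node has weight $\mu'$, the largest power of $1/2$ with $(\mu')^\alpha\le1/(10R)$ and $\xi:=R\mu'\le\zeta g/80$.
- The hubs share the remaining volume equally.

Join each point to each hub with weight $1/N$. Join each auxiliary node to each hub with weight $1/R$. In addition, in units of $\zeta/|\mathcal T|$, join $(T,r)$ to each entry of $T$ with weight $1$, to $s_0$ with weight $r$, and to $s_1$ with weight $t-r$. This is the usual representation of a concave function of a count by auxiliary nodes (Kohli, Ladický, and Torr 2009).

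*Cuts that keep the hubs together.* Let $Z$ be the side with no hub. The hub edges give $C(Z)\ge20\sum_{u\in Z}\pi_u^\alpha\ge20V(Z)^\alpha$. Both criteria are thus at least $20$.

*Cuts that separate the hubs.* Let $U$ be the set of points on the side of $s_1$. Depending on its side, the node $(T,r)$ contributes $t-j_T+r$ or $t+j_T-r$ units. The smaller of these is $t-|j_T-r|$. The remaining hub edges contribute exactly $2$. So
$$C\ge2+\zeta F(U),$$
with equality for the best placement of the auxiliary nodes.

The side of $s_1$ has volume $1/2+z$, where $|z-\rho(x-1/2)|\le\xi/2$. The value of the cut is $v_0\,C\,H(z)$, where:

- for $\mathsf{Cut}_p$, $v_0=2^{\alpha+1}$ and $H(z)=\frac12\big((1+2z)^{-\alpha}+(1-2z)^{-\alpha}\big)$;
- for $\mathsf{Iso}_p$, $v_0=2^\alpha$ and $H(z)=(1-2|z|)^{-\alpha}$.

The binomial series gives $H(z)\ge1+2\alpha|z|^\sigma$. Also $H(z)\le1+4|z|$ for $|z|\le1/4$.

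Suppose the formula is satisfiable. Since $\zeta\beta\le1$, Lemma 3(i) gives a cut with
$$CH\le(2+\zeta\beta)(1+2\xi)\le2+\zeta\beta+6\xi.$$

Suppose it is not. We have $|z|^\sigma\ge\rho^\sigma(x-1/2)^2-\xi$. By Lemma 3(ii), every cut that separates the hubs has
$$
\begin{aligned}
CH&\ge2+\zeta F(U)+4\alpha|z|^\sigma\\
&\ge2+\zeta\beta+\frac{\zeta g}4+\Big(4-\frac12\Big)\alpha\rho^\sigma\Big(x-\frac12\Big)^2-4\xi\\
&\ge2+\zeta\beta+\frac{\zeta g}4-4\xi.
\end{aligned}
$$

The two bounds differ by at least $\zeta g/8$, and both are at most $4$. Since $4v_0\le16<20$, cuts that keep the hubs together do not affect the gap. The optimum therefore distinguishes the two cases by a factor of at least $1+\zeta g/32$.

*Unit node weights.* Let $\Pi=2/\min\{\mu,\mu'\}$, so that every $\Pi\pi_u$ is an integer. Replace each node $u$ by a star on $\Pi\pi_u$ nodes with edges of weight $20$, and attach the old edges to its center. Cuts that split no star have their values multiplied by $\Pi^{-\alpha}$. All other cuts have value at least $20\Pi^{-\alpha}$. The gap is unchanged, and $n=\Pi$.

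*Degree weights.* Instead, attach to each node $u$ a leaf, by an edge of weight $W\pi_u/2$. Choose a polynomially bounded integer $W$ such that, for every $u$, we have $W\pi_u\ge80$ and the old degree of $u$ is at most $(\zeta g/100)W\pi_u$. The total degree of $u$ and its leaf is then $W\pi_u$, up to a factor $1+\zeta g/100$. A cut that separates such a pair has value at least $40/(2W)^\alpha\ge20W^{-\alpha}$. The gap remains at least $1+\zeta g/50$, and $n=2(N+R+2)$.

In both cases the edge weights have a polynomially bounded common denominator, so they can be scaled to integers. An approximation within $1+\epsilon$, with $\epsilon=\zeta g/100$, decides the formula. Since $1/\alpha-1=1/(2\gamma)$ for $p<2$,
$$\frac1\epsilon=\begin{cases}\Theta\big(t^2N^{\sigma/(2\gamma)}\big),&p<2,\\ \Theta(t^2),&p=2.\end{cases}$$

(a) With the deterministic list, both $n$ and $1/\epsilon$ are polynomial in $M$.

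(b) Let $\vartheta=\sigma\gamma'/(2\gamma)<1$. Choose $\delta$ in Lemma 3 so that $(1+\delta)\vartheta<1$. With the deterministic list, time $n^{O(\epsilon^{-\gamma'})}$ is at most
$$\exp\big(M^{(1+\delta)\vartheta}\,\mathrm{polylog}\,M\big)=2^{o(\nu)}.$$
This contradicts ETH.

(c) Use the sampled list. Now $\alpha=1$, so $R$ and $\Pi$ are at most $N\,\mathrm{polylog}\,M$. Thus $M\le n\le M^{1+\delta}\,\mathrm{polylog}\,M$, and $\epsilon\ge1/\log^cn$ for a constant $c$ that depends on $\delta$. Time $\exp(n^{1-\delta})$ is at most
$$\exp\big(M^{1-\delta^2}\,\mathrm{polylog}\,M\big)=2^{o(\nu)}.$$
This contradicts randomized ETH. □

## Conclusions

For two clusters, the equivalence between graph clustering and CSS on edge matrices extends to entrywise $\ell_p$ errors up to $p=2$, and no further. Under ETH, the best exponent of $1/\epsilon$ in a running time of the form $n^{O(\epsilon^{-\gamma})}$ is $\gamma=(p-1)/(4-2p)$ for rational $1<p<2$. This exponent diverges at the Frobenius norm. There, under randomized ETH, no CSS algorithm can reach every inverse polylogarithmic accuracy much faster than trying all $2^n$ cuts.

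Our algorithm does not cover more than two clusters. We also do not know whether the almost exponential bound at $p=2$ holds for some constant approximation factor.
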